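# The Limits of Logged Propensities for Policy Evaluation and Optimization with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much overlap is needed to evaluate and learn deterministic policies from batch data with continuous treatments. The kernel estimator of Kallus and Zhou uses one number from the logging policy per record, the propensity of the dose given, and clips it when it is small. We show that this number can be too little information. In the one-dimensional, twice-smooth setting of their analysis, the rate $n^{-2/5}$ is attainable from logged propensities if and only if the inverse propensity has a finite mean. If the logging policy itself is available, a finite moment of order $2/3$ is necessary and sufficient. More generally, one fixed-point equation gives the worst-case error of the best clipped estimator, the minimax error with logged propensities, and the minimax error with a known logging policy. The three can differ polynomially. The characterization covers every smoothness level, treatment dimension and overlap distribution. It is sharp up to constants, apart from at most one logarithm for irregular tails. We attain the minimax rates by widening the bandwidth as the propensity falls, and we prove matching regret bounds for policy optimization.

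## 1 Introduction

Systems that personalize doses or prices commonly record the context, the action, the outcome, and the probability or density with which the action was chosen. This last entry, the logged propensity, is what later allows a different policy to be evaluated. With discrete actions, weighting estimators retain only the records on which the logged action equals the target action. On those records the logged propensity is the propensity of the target action.

With continuous treatments the two actions never coincide. Kallus and Zhou [9] therefore weight records by the proximity of the logged dose to the target dose. Their variance is governed by the mean inverse propensity at the target dose, and they recommend clipping small propensities. That mean can be infinite in simple models, including Gaussian logging with Gaussian covariates. It is natural to ask whether the mean inverse propensity is the right measure of difficulty, and whether clipping is the right remedy.

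We show that the answer depends on what has been kept of the logging policy. Take a scalar dose, a twice-smooth dose response and a Lipschitz log-propensity. Suppose the inverse propensity has tail $v^{-3/4}$. Then the optimal worst-case errors are

- $n^{-6/17}$ for the estimator of [9], with the best bandwidth and clipping rule, self-normalized or not;
- $n^{-3/8}$ for arbitrary estimators that see the logged propensities;
- $n^{-2/5}$ for estimators that know the logging policy.

Our main result is the lower bound behind the middle rate. It constructs a logging policy under which a treatment effect among well-explored units is visible only in records with very small propensities.

Sec. 2 introduces our estimator. Sec. 3 gives the upper and lower bounds for evaluation, and Sec. 4 extends them to policy optimization. Sec. 5 works through examples. Full proofs are in the Appendix.

## 2 Policy Evaluation Methodology

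### 2.1 Problem Setup and Notation

We observe $n$ i.i.d. records $(x_i,t_i,Q_i,y_i)$. The covariate $x_i$ lies in an uncountable Borel subset of a Euclidean space. The treatment $t_i\in\mathbb R^d$ has conditional density $f(\cdot\mid x_i)$, the *logging policy*. The *logged propensity* is $Q_i=f(t_i\mid x_i)$, and $y_i$ is a loss.

Write $\mu(t,x)=\mathbb E[Y(t)\mid X=x]$. A deterministic policy $\tau$ has value and inverse propensity

$$V_\tau=\mathbb E\,\mu(\tau(X),X),\qquad w_\tau(x)=1/f(\tau(x)\mid x).$$

As in [9], we assume nothing beyond measurability about dependence on $x$.

We write $|\cdot|$ for the maximum norm. For $\beta>0$, the Hölder norm $\|g\|_\beta$ is the maximum of the sup norms of the partial derivatives of order at most $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. We set $\|g\|_0=\sup|g|$.

Fix an outcome smoothness $s>0$, a propensity smoothness $\gamma\in[0,s]$, and $L\ge1$. The kernel $K$ is bounded, is supported in $[-1,1]^d$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $K_h=h^{-d}K(\cdot/h)$. Constants $c,C>0$ depend only on $d,s,\gamma,L,K$ and fixed cutoff functions.

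A *single-bandwidth estimator* is one of

$$\frac1n\sum_i a_iy_i\quad\text{or}\quad\frac{\sum_i a_iy_i}{\sum_i a_i},\qquad a_i=K_{h'}(t_i-\tau(x_i))\,\varphi(Q_i).$$

The bandwidth $h'\in(0,1]$ and the function $0\le\varphi(q)\le1/q$ are deterministic and may depend on $n$. The ratio is set to zero if its denominator vanishes. This family contains the plain, clipped and self-normalized estimators of [9], as well as trimming and other forms of weight shrinkage.

### 2.2 Related Work

Kallus and Zhou [9] obtain root mean squared error $O(n^{-2/5})$ for $d=1$. They assume a twice differentiable outcome density and a differentiable treatment density that is bounded below at the target dose. The quantitative counterpart of their smoothness conditions is $s=2$, $\gamma=1$. They take the logging policy to be known, but their estimator uses it only through $Q_i$.

Ai, Fang and Xie [2] sharpen the regret bound of [9] to order $\sqrt{\mathrm{VC}/(nh)}+h^s$, again with propensities bounded below. Su et al. [17] select one bandwidth from the data, and Lee et al. [11] learn a covariate-dependent kernel metric. Branson et al. [4] handle small continuous-treatment propensities by changing to a trimmed estimand.

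Weak overlap has been studied extensively for discrete treatments [6, 10, 13], and minimax results appear in [12, 20]. Ma et al. [12] show a gap between known and wholly unknown logging policies in multi-armed bandits. In our lower bound the propensity of every logged action is known exactly. Mou et al. [14] characterize the minimax risk without overlap, including for continuous actions, when the outcome function lies in a reproducing kernel Hilbert space of covariates and treatment. Their continuous-action rates use smoothness in the covariates, which we do not assume. We know of no earlier separation between logged propensities and a known logging policy for this problem. A related distinction between sampling models is studied in distribution testing [15].

Several of our tools are borrowed. The known-policy lower bound is a two-point calculation of the classical kind [5]. Letting the bandwidth depend on the density at the sample point is the idea behind Abramson's square-root law [1]. Hiding structure in many covariate cells goes back to Robins and Ritov [16]. Our optimizer uses pessimism [8, 19] and the one-sided bias of shrunken weights [3, 7]. The main new ingredient is the construction in Appendix 7.3.

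### 2.3 Propensity-Stratified Estimator

The estimator depends on a target accuracy $\varepsilon\in(0,1]$, an index $\beta\in[0,s]$, and an effective sample size $N$. For evaluation, $N=n$. Define

$$h=\varepsilon^{1/s},\quad \theta=\frac1{N\varepsilon},\quad H(w)=(\theta w)^{1/(\beta+d)},\quad r(w)=\min\{1,\max\{h,H(w)\}\}.\tag{1}$$

A unit with inverse propensity $w$ will receive a bandwidth of about $r(w)$. Its contribution to the error will be measured by

$$\Gamma(w)=\min\Big\{r(w)^\beta,\ \frac{\theta w}{r(w)^d}\Big\}=\min\big\{\theta wh^{-d},\ (\theta w)^{\beta/(\beta+d)},\ 1\big\},\qquad\Gamma(\infty)=1.\tag{2}$$

Let $h_j=2^jh$ for $0\le j\le J=\lfloor\log_2(1/h)\rfloor$. Fix a smooth nonincreasing function $\chi$ that equals one on $(0,1]$ and zero on $[2,\infty)$. Set

$$\chi_0(w)=\chi\big(H(w)/h_0\big),\qquad \chi_j(w)=\chi\big(H(w)/h_j\big)-\chi\big(H(w)/h_{j-1}\big)\quad(j\ge1).$$

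Given a stratifying variable $Z_i$, the estimator is

$$\hat v_\tau=\frac1n\sum_{i=1}^n\frac{y_i}{Q_i}\sum_{j=0}^J\chi_j(Z_i)\,K_{h_j}(t_i-\tau(x_i)).\tag{3}$$

The **logged version** takes $Z_i=1/Q_i$ and $\beta=\gamma$. Its bandwidth grows like $Q_i^{-1/(\gamma+d)}$, and a record is dropped only when that bandwidth reaches order one.

#### 2.3.1 Estimator with a Known Logging Policy

The **known-policy version** takes $Z_i=\tilde w(x_i)$ and $\beta=s$, where $\tilde w$ is any function within a factor $e^L$ of $w_\tau$. A unit's stratum then does not depend on the dose it happened to receive. This is why the bias of a stratum improves from $h_j^\gamma$ to $h_j^s$.

#### 2.3.2 Practical Concerns

**What to log**: One extra number per record implements the known-policy version for all future target policies. Partition $\mathbb R^d$ into half-open unit cubes, and log the conditional probability $P_i$ of the cube containing $t_i$. Take $K$ supported in $[0,1/2)^d$, and reflect its coordinates so that it points from $\tau(x_i)$ toward the center of the cube containing $\tau(x_i)$. Every record with nonzero weight then lies in that cube. On these records $1/P_i$ is a function of $x_i$, and under Assumption 2 below it is within a factor $e^L$ of $w_\tau(x_i)$. We may therefore use $Z_i=1/P_i$.

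**Tuning**: Theorem 1 holds for every $\varepsilon$. The optimal choice uses a bound on the overlap distribution and the smoothness indices. We do not address adaptation to these quantities.

## 3 Off-Policy Evaluation Analysis

### 3.1 Bias and Variance of Stratified Evaluation

**Assumption 1.** For all $t$, $Y(t)\perp T\mid X$ and $|Y(t)|\le1$. For all $x$, $\|\mu(\cdot,x)\|_s\le L$.

**Assumption 2.** For all $x$ and $|u|\le1$, we have $f(\tau(x)+u\mid x)=f(\tau(x)\mid x)\,e^{g_x(u)}$, where $\|g_x\|_\gamma\le L$ on $[-1,1]^d$.

**Assumption 3.** For all $v$, $\mathbb P(w_\tau(X)>v)\le\mathbb P(W>v)$. Here $W$ is a given finite random variable with $W\ge w_0:=e^66^d$.

We call the law of $W$ the *overlap profile*. Assumption 2 already forces $w_\tau\ge2^de^{-L}$, so the normalization $W\ge w_0$ changes $W$ by at most a constant factor.

**Theorem 1.** *Under Assumptions 1–2, for every $\varepsilon\in(0,1]$,*

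$$\big(\mathbb E(\hat v_\tau-V_\tau)^2\big)^{1/2}\le C\big(\varepsilon+\mathbb E\,\Gamma(w_\tau(X))\big)$$

*for each of the following:*

*(a) the unnormalized single-bandwidth estimator with bandwidth $h$ and propensities clipped at $\theta h^{-d}$, with $\beta=0$;*

*(b) the logged version of (3), with $\beta=\gamma$;*

*(c) the known-policy version of (3), with $\beta=s$.*

*Proof outline.* In each stratum the kernel smooths the product of $\mu$ and $\chi_j(Z)$, which is $\beta$-Hölder in the dose. This gives conditional bias $O(\varepsilon+\Gamma)$ and conditional second moment $O(\Gamma/\theta)$. See Appendix 7.1. ∎

### 3.2 Minimax Mean Squared Error

As a function of $\varepsilon$, the quantity $\mathbb E\,\Gamma(W)$ is continuous, nonincreasing and at most one, and it tends to one as $\varepsilon\to0$. Hence there is a unique solution $\varepsilon_\beta(N)\in(0,1]$ of $\mathbb E\,\Gamma(W)=\varepsilon$, that is, of

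$$\mathbb E\min\Big\{\frac{W}{N\varepsilon^{1+d/s}},\ \Big(\frac{W}{N\varepsilon}\Big)^{\beta/(\beta+d)},\ 1\Big\}=\varepsilon.\tag{4}$$

Fix $\tau$, and consider the worst-case root mean squared error over all distributions satisfying Assumptions 1–3. Denote its infimum by

- $R_n^{\rm single}$ over single-bandwidth estimators;
- $R_n^{\rm logged}$ over all functions of the records $(x_i,t_i,Q_i,y_i)$;
- $R_n^{\rm known}$ over all functions of the records and of $f$.

Let $w_*$ be the smallest median of $W$, and define

$$B=\sup\big\{\mathbb E[\log(W/v)\mid W>v]:\ v\ge w_*,\ \mathbb P(W>v)>0\big\},$$

with $\sup\emptyset=0$. This constant is finite for bounded, lognormal and Pareto profiles.

**Theorem 2.** *For every overlap profile and every $n\ge w_0$,*

$$\begin{aligned}
&\text{(a)}\quad c\,\varepsilon_0(n)\le R_n^{\rm single}\le C\,\varepsilon_0(n),\\
&\text{(b)}\quad \frac{c\,\varepsilon_\gamma(n)}{1+\min\{B,\log n\}}\le R_n^{\rm logged}\le C\,\varepsilon_\gamma(n),\\
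&\text{(c)}\quad c\,\varepsilon_s(n)\le R_n^{\rm known}\le C\,\varepsilon_s(n).
\end{aligned}$$

*The lower bounds hold even if the covariate distribution is known.*

*Proof outline.* The upper bounds follow from Theorem 1. The lower bounds in (a) and (c) use bump perturbations (Appendix 7.2).

For (b), we let some units with high propensity, the *responders*, have a treatment effect near the target dose. Other units, the *carriers*, have constant mean outcome $+1/2$ or $-1/2$, and their log-propensities are spread evenly over a long interval. As the dose approaches the target, the logging policy slides the two kinds of carrier in opposite directions along this interval.

In the interior of the interval the movement is undetectable, because inflow equals outflow. At the high-propensity end it cancels the responders' effect exactly. The effect remains visible only at the low-propensity end, where there are few records. Smoothness of the logging policy limits the displacement to order $r^\gamma$ within a dose window of width $r$, and this produces (4). See Appendix 7.3. ∎

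For $\gamma=0$ and $B<\infty$, clipping is therefore rate optimal among all uses of the logged propensities. The next corollary identifies the overlap needed for the usual nonparametric rate. It requires no condition on $B$.

**Corollary 3.** *Let $\gamma<s$. For every overlap profile, the lower and upper limits of $n^{s/(2s+d)}R_n$ lie between $c\,A^{s/(2s+d)}$ and $C\,A^{s/(2s+d)}$, where*

$$A=\mathbb EW\quad\text{for }R_n^{\rm logged},\qquad A=\big(\mathbb EW^{s/(s+d)}\big)^{(s+d)/s}\quad\text{for }R_n^{\rm known}.$$

*This includes the case $A=\infty$.*

*Proof outline.* Solve (4) for bounded $W$, and then remove the bound by monotone convergence. See Appendix 7.4. ∎

Thus the dependence on the mean inverse propensity in [9] cannot be improved by any estimator with the same inputs. With the logging policy it can be improved by an arbitrarily large factor, even among profiles with strict overlap.

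**Corollary 4.** *Let $\mathbb P(W>v)=(w_0/v)^\alpha$ for $v\ge w_0$, where $0<\alpha<1$. Put*

$$\kappa=\frac1\alpha-1,\qquad\rho(\beta)=2+\kappa+\frac{(d-\beta\kappa)_+}{s}.$$

*Then, with constants that also depend on $\alpha$,*

$$R_n^{\rm single}\asymp n^{-1/\rho(0)},\qquad R_n^{\rm logged}\asymp n^{-1/\rho(\gamma)},\qquad R_n^{\rm known}\asymp n^{-1/\rho(s)},$$

*except that the rate with index $\beta$ is multiplied by $(\log n)^{1/(1+\alpha)}$ when $\beta\kappa=d$.*

*Proof outline.* Here $B=1/\alpha$, and (4) is an explicit integral. See Appendix 7.4. ∎

For these profiles, clipping is polynomially suboptimal whenever $\gamma>0$. Logged propensities are polynomially worse than a known logging policy exactly when $\gamma<\min\{s,d/\kappa\}$.

## 4 Continuous Policy Optimization

A policy class may contain policies that the data do not cover at all. We want a regret bound that depends only on the overlap of the policy we compete with.

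Let $\mathscr T$ be finite with $|\mathscr T|\ge2$, and set $N=n/\log_2|\mathscr T|$. Let $\tilde v_\tau$ be either version of (3), computed from the shifted losses $y_i-1\le0$. Dropping a record then makes a policy look worse. To account for smoothing bias, define

$$\hat\pi_\tau=\frac1n\sum_{i=1}^n\frac{\Gamma(1/Q_i)}{Q_i}\,\mathbb I\big\{|t_i-\tau(x_i)|\le1,\ \theta/Q_i\le2^{s+d}e^{2L}\big\},$$

and choose

$$\hat\tau\in\arg\min_{\tau\in\mathscr T}\ \{\tilde v_\tau+\Lambda\hat\pi_\tau\}.$$

Here $\Lambda$ is a sufficiently large constant with the same dependencies as $C$.

### 4.1 Minimax Regret of Policy Optimization

**Theorem 5.** *Suppose Assumption 1 holds, and Assumption 2 holds for every $\tau\in\mathscr T$, allowing $w_\tau=\infty$. For every $\varepsilon\in(0,1]$ and $\lambda\ge1$, with probability at least $1-2^{2-\lambda}$,*

$$V_{\hat\tau}-V_\tau\le C\big(\lambda\varepsilon+\mathbb E\,\Gamma(w_\tau(X))\big)\qquad\text{for all }\tau\in\mathscr T.$$

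*In particular, if a best-in-class policy satisfies Assumption 3, the choice $\varepsilon=\varepsilon_\beta(N)$ gives expected regret at most $C\varepsilon_\beta(N)$. Here $\beta=\gamma$ for the logged version and $\beta=s$ for the known-policy version.*

*Proof outline.* The mean of $\hat\pi_\tau$ controls both the downward bias and the variance of $\tilde v_\tau$. Bernstein's inequality then applies uniformly over $\mathscr T$. See Appendix 7.5. ∎

For the lower bound, let the covariate include a group label $k\in\{1,\dots,D\}$. Let $\mathscr T_D$ be the $2^D$ policies that give each group either the dose $0$ or the dose $e_1=(1,0,\dots,0)$. These policies are linear in the group indicators.

**Theorem 6.** *Let $n/D\ge w_0$. Consider the distributions for which Assumptions 1–3 hold for every $\tau\in\mathscr T_D$. Every learner that sees only the records has worst-case expected regret at least*

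$$\frac{c\,\varepsilon_\gamma(n/D)}{1+\min\{B,\log n\}}.$$

*Every learner that also knows $f$ has worst-case expected regret at least $c\,\varepsilon_s(n/D)$. Both bounds allow the learner to output a policy outside $\mathscr T_D$.*

*Proof outline.* Give each group its own copy of the construction for Theorem 2, with an independent sign. See Appendix 7.6. ∎

The separation between logged propensities and a known logging policy therefore holds for learning as well. It already appears in the choice between two constant doses.

## 5 Examples

### 5.1 Scalar Doses with Polynomial Overlap

Take $d=1$, $s=2$ and $\gamma=1$. Corollaries 3 and 4 give the following root mean squared errors.

| Overlap profile | Single bandwidth | Logged propensities | Known logging policy |
|---|---|---|---|
| $\mathbb EW<\infty$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\alpha=3/4$ | $n^{-6/17}$ | $n^{-3/8}$ | $n^{-2/5}$ |
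| $\alpha=3/5$ | $n^{-6/19}$ | $n^{-6/17}$ | $n^{-3/8}$ |
| $\alpha=1/3$ | $n^{-2/9}$ | $n^{-1/4}$ | $n^{-1/4}$ |

Such profiles arise from simple designs. Suppose the logging policy adds standard Laplace noise to an incumbent dose $t_0(x)$. Then Assumption 2 holds with $\gamma=1$, and $w_\tau=2e^{|\tau-t_0|}$. If $|\tau(X)-t_0(X)|$ is exponential with rate $\alpha$, the inverse propensity is Pareto with index $\alpha$.

### 5.2 Gaussian Logging

Let $d=1$, $s=2$ and $T\mid X\sim N(t_0(X),1)$. Suppose $a(X)=\tau(X)-t_0(X)$ is $N(0,\varsigma^2)$, as happens for linear policies and centered Gaussian covariates. Then $\mathbb Ew_\tau<\infty$ only for $\varsigma^2<1$, whereas $\mathbb Ew_\tau^{2/3}<\infty$ for $\varsigma^2<3/2$.

Assumption 2 does not hold uniformly in $x$, but a rescaling repairs this. Multiply doses by $R=\sqrt{\log n}$. This preserves Assumption 1 and multiplies $w_\tau$ by $R$.

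- If $|a(x)|\le3R$, then $g_x(u)=-a(x)u/R-u^2/(2R^2)$ has $\|g_x\|_2\le4$.
- If $|a(x)|>3R$, then $1/Q\ge n^2$ throughout the kernel window. For large $n$ the unit has weight zero and $\Gamma=1$, so the conclusions of Lemma 7 below hold trivially.

The proof of Theorem 1(b) therefore applies with $\gamma=2$. For every $\varsigma^2<3/2$, the logged version attains error $O(n^{-2/5}(\log n)^{1/5})$.

## 6 Conclusion

With continuous treatments and weak overlap, the attainable accuracy depends on how much of the logging policy is recorded. Clipping is the best use of logged propensities when the logging policy has no smoothness in the dose. When it has some, propensity-dependent bandwidths can be polynomially better. Logging one bin probability alongside each propensity recovers the known-policy rate.

Our lower bound uses a logging policy that varies irregularly with the covariates. If $w_\tau(x)$ can be reconstructed within a constant factor, the known-policy rate applies. We have not determined the exact logarithmic factor in Theorem 2(b) for profiles with $B=\infty$.

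## 7 Appendix

We use the following consequences of (2) throughout.

- $\Gamma$ is nondecreasing, and $\Gamma(kw)\le k\Gamma(w)$ for $k\ge1$.
- $\Gamma(w)=\theta w/r(w)^d$ if $\theta w\le1$, and $\Gamma(w)=1$ if $\theta w\ge1$.
- $\Gamma(w)=H(w)^\beta$ if $h\le H(w)\le1$.

### 7.1 Bias and Variance: Proof of Theorem 1

Taylor's theorem and the moment conditions on $K$ give, for $0\le\beta\le s$ and $h'\le1$,

$$\Big|\int K_{h'}(u)G(u)\,du-G(0)\Big|\le C\|G\|_\beta\,(h')^\beta.\tag{5}$$

Put $\bar\Gamma(w)=\Gamma(w)\,\mathbb I\{\theta w\le2^{s+d}e^L\}$.

**Lemma 7.** *Let $S$ be one summand of (3), in either version. Fix $x$ and write $w=w_\tau(x)$. There is a number $\bar\chi_x\in[0,1]$ such that*

$$\big|\mathbb E[S\mid x]-\bar\chi_x\,\mu(\tau(x),x)\big|\le C(\varepsilon+\bar\Gamma(w)),\qquad1-\bar\chi_x\le C\Gamma(w),$$

$$|S|\le C\bar\Gamma(w)/\theta,\qquad\mathbb E[|S|\mid x]\le C.$$

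*Proof.* Regard $Z$ as a function of $u=T-\tau(x)\in[-1,1]^d$. In both versions $Z(u)=we^{-\tilde g(u)}$ with $\|\tilde g\|_\beta\le L$. In the logged version $\tilde g=g_x$, and in the known-policy version $\tilde g$ is constant. Set

$$\bar\chi_x=\sum_j\chi_j(Z(0))=\chi\big(H(Z(0))/h_J\big).$$

If $\theta w>2^{s+d}e^L$, then $H(Z)>2$ throughout the cube. In that case $S=0$, $\bar\chi_x=0$ and $\Gamma(w)=1$, so all the claims hold. From now on assume $\theta w\le2^{s+d}e^L$, so that $\bar\Gamma(w)=\Gamma(w)$.

*Bias.* The factor $1/Q$ cancels the treatment density, which gives

$$\mathbb E[S\mid x]=\sum_j\int K_{h_j}(u)G_j(u)\,du,\qquad G_j(u)=\chi_j(Z(u))\,\mu(\tau(x)+u,x).$$

Call $j$ *active* if $h_j$ is within a factor $2e^L$ of $H(w)$. At most $C$ indices are active.

Note that $H(Z(u))$ is within a factor $e^L$ of $H(w)$. So if $j$ is inactive, then either $\chi_j(Z)\equiv0$, or $j=0$ and $\chi_0(Z)\equiv1$. In the latter case, (5) with exponent $s$ bounds the smoothing error by $Ch^s=C\varepsilon$.

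Now let $j$ be active. The weight $\chi_j(Z)$ is a smooth function, with uniformly bounded derivatives, of $\log(H(Z)/h_j)$. This argument equals a constant minus $\tilde g/(\beta+d)$. Hence $\|G_j\|_\beta\le C$, and (5) bounds the smoothing error by $Ch_j^\beta$. Define $w_j$ by $H(w_j)=h_j$. Then $w_j\le Cw$, so $h_j^\beta=\Gamma(w_j)\le C\Gamma(w)$. Summing over $j$ proves the first claim.

*Dropped mass.* If $\bar\chi_x<1$, then $H(Z(0))>h_J>1/2$. Therefore $\Gamma(Z(0))\ge h_J^\beta\ge2^{-s}$, and $\Gamma(w)\ge2^{-s}e^{-L}$.

*Size.* If $\chi_j(Z)\ne0$, then $h_j\ge r(Z)/2$ and $\theta Z\le2^{s+d}$. Since $1/Q\le e^{2L}Z$,

$$\frac1{Qh_j^d}\le\frac{CZ}{r(Z)^d}\le\frac{C\Gamma(Z)}\theta\le\frac{C\Gamma(w)}\theta.$$

The $\chi_j$ are nonnegative and sum to at most one, so this bounds $|S|$. Finally, only $j=0$ and the active indices contribute to $\mathbb E[|S|\mid x]$, and each contributes at most $\int|K|$. ∎

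Write $G_\tau=\mathbb E\,\Gamma(w_\tau(X))$. By Lemma 7, the bias of (3) is at most $C(\varepsilon+G_\tau)$ and its variance is at most $CG_\tau/(n\theta)=C\varepsilon G_\tau$. This proves (b) and (c).

For (a), we have $\Gamma(w)=\min\{\theta wh^{-d},1\}$, and the summand is

$$S=\frac{YK_h(T-\tau(X))}{\max\{Q,\theta h^{-d}\}}.$$

If $\Gamma(w)\le e^{-L}$, clipping has no effect and (5) bounds the conditional bias by $C\varepsilon$. Otherwise the conditional bias is at most $C\le Ce^L\Gamma(w)$. Also $|S|\le C\Gamma(w)/\theta$ and $\mathbb E[|S|\mid x]\le C$. The same bias and variance bounds follow. ∎

Under Assumption 3, $G_\tau\le\mathbb E\,\Gamma(W)$. Taking $\varepsilon=\varepsilon_\beta(n)$ gives the three upper bounds in Theorem 2.

### 7.2 Two-Point Bounds: Proof of Theorem 2(a) and (c)

By translating doses we may assume $\tau\equiv0$. All uncountable Borel covariate spaces are isomorphic, so we use whichever is convenient. We keep $N$ general for use in Appendix 7.6, and take $N=n$ for Theorem 2.

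We use three standard facts (see [18, Ch. 2] for the last two).

- Two $\{\pm1\}$-valued variables with means $m$ and $-m$, where $|m|\le1/2$, have Kullback–Leibler divergence $m\log\frac{1+m}{1-m}\le4m^2$.
- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- Suppose two priors are supported on instances with values $\Delta$ and $-\Delta$, and the induced data laws have $\mathrm{TV}\le3/4$. Then every estimator has error at least $\Delta$ with probability at least $1/8$ on some instance.

Fix a smooth even function $0\le\psi\le1$ supported in $(-1/2,1/2)^d$ with $\psi(0)=1$. For $r\le1$, let

$$\phi_r(t)=\psi(t/r)-\psi((t-e_1)/r).$$

Then $|\phi_r|\le1$, $\phi_r(0)=1$ and $\phi_r(e_1-t)=-\phi_r(t)$. The support of $\phi_r$ lies in $[-2,2]^d$ and has volume at most $2r^d$. Its derivatives of order $k$ are $O(r^{-k})$, so $\|\phi_r\|_\beta\le Cr^{-\beta}$.

Fix also a smooth function $0\le\zeta_0\le1$ that equals one on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. Let $\zeta_1$ be a smooth probability density supported outside $[-3,3]^d$. Below, $\delta\in(0,1]$ is a sufficiently small constant and $\omega\in\{\pm1\}$ indexes the two hypotheses.

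**Part (c).** Take $\beta=s$ and $\varepsilon=\varepsilon_s(N)$. Let $X=W$ and

$$f(t\mid x)=\frac{\zeta_0(t)}x+\Big(1-\frac{\int\zeta_0}x\Big)\zeta_1(t).$$

Let $Y\in\{\pm1\}$ have mean $\omega\,m(t,x)$, where $m(t,x)=\delta\,\Gamma(x)\phi_{r(x)}(t)$. Since $\Gamma\le r^s$, Assumption 1 holds. Assumptions 2–3 hold for every policy with $|\tau|\le1$.

The value of dose $0$ is $\omega\Delta$ with $\Delta=\delta\varepsilon$. Since $\Gamma(w)r(w)^d\le\theta w$, one record has divergence

$$\mathrm{KL}\le8\delta^2\,\mathbb E\frac{\Gamma(W)^2r(W)^d}W\le8\delta^2\theta\varepsilon\le\frac1{2N}.\tag{6}$$

With $N=n$ the two data laws have $\mathrm{TV}\le1/2$. This proves (c).

**Part (a).** Take $\beta=0$ and $\varepsilon=\varepsilon_0(n)$. Let $h'$ be the estimator's bandwidth.

*Case $h'\le h$.* The estimator depends only on records with $|t_i|\le h$. Use the design from part (c) with mean outcome $\omega\delta\Gamma(x)$, which is constant in $t$. The values are $\pm\delta\varepsilon$. If records with $|t_i|>h$ are replaced by a blank symbol, one record has divergence at most

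$$4\delta^2(2h)^d\,\mathbb E[\Gamma(W)^2/W]\le C\delta^2\theta\varepsilon\le\frac1{2n}.$$

The error is therefore at least $c\varepsilon$.

*Case $h'>h$.* Let $T$ be uniform on the centered cube of volume $w_0$. Let $Y=V\psi(T/(\varrho h'))$, where $V=\delta(\varrho h')^s$ and $\varrho$ is a small constant. Assumptions 1–3 hold, and the value is $V\ge\delta\varrho^s\varepsilon$.

The unnormalized estimator has expected absolute value at most $\|K\|_0\varrho^dV\le V/2$. Its bias is thus at least $V/2$.

For the normalized estimator, let $k$ count the records with $|t_i|\le h'$, and let $k'$ count those with $y_i\ne0$. Unless the estimate is zero, its absolute value is at most

$$\frac{V\|K\|_0\,k'}{\big|\sum_iK(t_i/h')\big|}.$$

Condition on $k$. Markov's inequality gives $k'\le4\varrho^dk$ with probability at least $3/4$. The sum in the denominator has mean $2^{-d}k$ and variance at most $\|K\|_0^2k$. By Chebyshev's inequality there is a constant $k_0$ such that, for $k\ge k_0$, this sum exceeds $2^{-d-1}k$ with probability at least $3/4$.

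Choose $\varrho$ so that $4\varrho^dk_0<1$ and $2^{d+3}\|K\|_0\varrho^d\le1/2$. If $k<k_0$, the Markov event forces $k'=0$. So for every $k$, the estimate is at most $V/2$ in absolute value with probability at least $1/2$. This proves (a). ∎

### 7.3 Logged Propensities: Proof of Theorem 2(b)

Take $\beta=\gamma$ and $\varepsilon=\varepsilon_\gamma(N)$, with $N\ge w_0$. Replacing $W$ by $\min\{W,N\}$ shrinks the model. It leaves (4) unchanged, because $\Gamma=1$ on $[N,\infty)$. It also replaces $B$ by a number at most $\min\{B,\log N\}$. It therefore suffices to prove the bound $c\varepsilon/(1+B)$ for bounded $W$.

We prove slightly more. Let $\nu(w)=\Gamma(w)/r(w)^\gamma\le1$. Let $B_N\le B$ be the least nonnegative number such that

$$\mathbb E\big[\nu(W)\log(W/v)\,\mathbb I\{W>v\}\big]\le B_N\,\mathbb P(W>v)\qquad\text{for all }v\ge w_*.\tag{7}$$

We show that

$$R_n^{\rm logged}\ge\frac{c\,\varepsilon_\gamma(n)}{1+B_n}.\tag{8}$$

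**Step 1: the population.** Let $F^+$ be the law of $W^+=\max\{W,w_*\}$. Since $\mathbb P(W\ge w_*)\ge1/2$, we have $\Gamma(w_*)\le2\varepsilon$. Hence

$$\varepsilon\le\mathbb E\,\Gamma(W^+)\le3\varepsilon.$$

Put $\ell_*=\log w_*$ and $p=1/(12(B_N+3))$. Let $b$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For $w\ge w_*$, define

$$I=[\ell_*-6,\ell_*-3],\qquad I_w=[\log w-3,\log w],$$

$$b_w(\ell)=b(\ell-\ell_*+5)-b(\ell-\log w+2),\qquad\eta_w(t)=\delta\,r(w)^\gamma\phi_{r(w)}(t).$$

The intervals $I$ and $I_w$ have disjoint interiors. The function $b_w$ rises from zero to one on the middle third of $I$ and falls back to zero on the middle third of $I_w$. Its integral is $\log(w/w_*)+3$. Define

$$E_w(\ell,t)=b_w(\ell+\eta_w(t))-b_w(\ell-\eta_w(t)).$$

Since $|\eta_w|\le1$,

$$E_w(\ell,t)=0\ \text{ for }\ell\notin I\cup I_w,\qquad\int_IE_w(\ell,t)\,d\ell=2\eta_w(t).\tag{9}$$

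The second identity holds because $b_w=0$ within distance one of the left endpoint of $I$, and $b_w=1$ within distance one of its right endpoint.

A unit's *type* consists of a role, a label $w$, a level $\ell$ and a tilt $\sigma$. The table gives the distribution of types, as densities with respect to $F^+(dw)\,d\ell$, together with a response function $m$.

| Role | Tilt $\sigma$ | Density | Response $m(t)$ |
|---|---|---|---|
| Responder | $0$ | $\Gamma(w)\,\mathbb I_I(\ell)/(36\varepsilon)$ | $18p\varepsilon\,r(w)^{-\gamma}E_w(\ell,t)$ |
| Carrier | each of $\pm1$ | $p\,\nu(w)\,b_w(\ell)$ | $\sigma/2$ |
| Decoy | $0$ | $\mathbb I_{I_w}(\ell)/36$ | $0$ |

Responders have total mass at most $1/4$, and decoys have mass $1/12$. By (7), carriers have mass at most $2p(B_N+3)=1/6$. The remaining mass, at least $1/2$, goes to *inert* units. These have a dummy label, $\ell=\log w_0$, $\sigma=0$ and $m=0$.

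A unit's logging density is

$$f(t)=e^{-\ell-\sigma\eta_w(t)}\zeta_0(t)+\Big(1-\int e^{-\ell-\sigma\eta_w}\zeta_0\Big)\zeta_1(t).\tag{10}$$

The integral is at most $6^de^6/w_0=1$, so this is a density. Under hypothesis $\omega$, the outcome $Y\in\{\pm1\}$ has mean $\omega\,m(T)$.

**Step 2: the assumptions.** We verify them for every policy with $|\tau|\le1$.

Assumption 2 holds because $\|\eta_w\|_\gamma\le C\delta$.

For Assumption 1, only responders need checking. Their response is $18p\delta\varepsilon\,\Phi(\phi_{r(w)}(t))$, where

$$\Phi(y)=y\int_{-1}^1b_w'\big(\ell+\delta r(w)^\gamma yz\big)\,dz.$$

Each derivative of $\Phi$ is bounded on $[-1,1]$, uniformly over types. Since $r(w)\ge h$, it follows that $\|m\|_s\le C\delta\varepsilon\,r(w)^{-s}\le C\delta\le1/2$.

For Assumption 3, a unit's inverse propensity is at most $e^{\ell+|\sigma|}$. There are three ranges of $v$.

- If $v<w_0$, then $\mathbb P(W>v)=1$.
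- If $w_0\le v<w_*$, only non-inert units can exceed $v$. Their mass is at most $1/2\le\mathbb P(W>v)$.
- If $v\ge w_*$, only decoys and carriers with $w>v$ can exceed $v$. Such a carrier must have $\log v-1<\ell\le\log w-1$. By (7), their total mass is at most $(1/12+2pB_N)\,\mathbb P(W>v)\le\mathbb P(W>v)$.

**Step 3: the values.** The carriers' responses average to zero. By (9), the population mean response at dose $t$ is

$$\bar m(t)=\int p\,\nu(w)\,\eta_w(t)\,F^+(dw)=p\delta\,\mathbb E\big[\Gamma(W^+)\phi_{r(W^+)}(t)\big].$$

With $\Delta=p\delta\,\mathbb E\,\Gamma(W^+)\ge p\delta\varepsilon$, we obtain

$$\bar m(0)=\Delta,\qquad\bar m(e_1)=-\Delta,\qquad|\bar m|\le\Delta.\tag{11}$$

**Step 4: the information in one record.** Draw a type at random and reveal $(w,T,Q,Y)$. The law of $(w,T,Q)$ does not depend on $\omega$. We compute the conditional mean of $Y$ given these three variables. For inert units it is zero.

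First suppose $|T|>2$. The substitution $t\mapsto e_1-t$ shows that $\int(e^{-\sigma\eta_w}-1)$ is the same for $\sigma=1$ and $\sigma=-1$. So the normalizing coefficient in (10) is the same for both tilts. Carriers with equal $(w,\ell)$ and opposite tilts therefore have identical densities in this region, and their responses cancel. All other responses vanish there. The conditional mean of $Y$ is zero.

Now suppose $T=t$ with $|t|\le2$. Observing $Q$ is equivalent to observing $\ell'=\log(1/Q)=\ell+\sigma\eta_w(t)$. With respect to $F^+(dw)\,dt\,d\ell'$, the density of $(w,T,\ell')$ is $e^{-\ell'}A_0$, where

$$A_0=\frac{\Gamma(w)}{36\varepsilon}\mathbb I_I(\ell')+p\,\nu(w)\sum_{\sigma=\pm1}b_w(\ell'-\sigma\eta_w(t))+\frac1{36}\mathbb I_{I_w}(\ell').$$

The conditional mean of $Y$ is $\omega A_1/A_0$, where

$$A_1=\underbrace{\tfrac12p\,\nu(w)E_w(\ell',t)\,\mathbb I_I(\ell')}_{\text{responders}}\ \underbrace{-\ \tfrac12p\,\nu(w)E_w(\ell',t)}_{\text{carriers}}.$$

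The two terms cancel on $I$. By (9), $A_1$ therefore vanishes outside $I_w$. On $I_w$ we have

$$A_0\ge\frac1{36},\qquad e^{-\ell'}\le\frac{e^3}w,\qquad|A_1|\le C\delta\,\Gamma(w)\,|\phi_{r(w)}(t)|.$$

Moreover $|A_1/A_0|\le1/2$, because every response is bounded by $1/2$. The divergence between the hypotheses is thus

$$\mathrm{KL}\le4\int e^{-\ell'}\frac{A_1^2}{A_0}\le C\delta^2\,\mathbb E\frac{\Gamma(W^+)^2r(W^+)^d}{W^+}\le C\delta^2\theta\varepsilon\le\frac1{2N}.\tag{12}$$

**Step 5: making the type a function of the covariate.** Choose a measurable map $\Omega$ that sends the uniform law on $[0,1)$ to the type distribution. Let $X=(X',X'')$ be uniform on $\{1,\dots,M\}\times[0,1)$. Given offsets $\xi\in[0,1)^M$, assign to $X$ the type

$$\Omega\big((X''+\xi_{X'})\bmod1\big).$$

For every fixed $\xi$, the type is a function of $X$ and has exactly the distribution in Step 1. Draw treatments and potential outcomes independently given $X$. The resulting instance is unconfounded, and $Q$ is its true propensity. It satisfies Assumptions 1–3, and the value of dose $0$ is exactly $\omega\Delta$.

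Now give $\xi$ the uniform prior. Whenever the sampled values of $X'$ are distinct, the sampled types are conditionally i.i.d. from the type distribution, given the covariates. The data law is therefore within total variation $n^2/(2M)$ of an *ideal experiment*, in which each record has a fresh type independent of its covariate.

Take $N=n$. By (12) and Pinsker's inequality, the two hypotheses have $\mathrm{TV}\le1/2$ in the ideal experiment. For $M\ge4n^2$, the two actual data laws have $\mathrm{TV}\le3/4$. Every estimator thus has root mean squared error at least $\Delta/\sqrt8$ on some instance. Since $\Delta\ge p\delta\varepsilon$, this proves (8). ∎

### 7.4 Solving the Fixed-Point Equation: Proofs of Corollaries 3 and 4

Write $\bar\beta=\beta/(\beta+d)$.

**Corollary 3.** Substituting $\varepsilon=(a/n)^{s/(2s+d)}$ gives

$$\frac{\mathbb E\,\Gamma(W)}\varepsilon=\mathbb E\min\Big\{\frac Wa,\ \Big(\frac Wa\Big)^{\bar\beta}\varepsilon^{-q},\ \frac1\varepsilon\Big\},\qquad q=1-\frac{\bar\beta(s+d)}s.\tag{13}$$

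Here $q>0$ if $\beta<s$, and $q=0$ if $\beta=s$.

The right side of (13) is at most one when $a=\mathbb EW$. If $\beta=s$, it is also at most one when $a=(\mathbb EW^{\bar\beta})^{1/\bar\beta}$. Together with Theorem 2, this gives both upper limits.

For the lower limits, first let $W$ be bounded.

If $\beta=\gamma<s$, take $a=\mathbb EW$. For large $n$ the first term in (13) is the minimum, so $\varepsilon_\gamma(n)=(\mathbb EW/n)^{s/(2s+d)}$. Furthermore,

$$\nu(W)\le\Gamma(W)h^{-\gamma}\le(W/a)\,\varepsilon^{1-\gamma/s}\to0$$

uniformly. Hence $B_n\to0$, and (8) gives the lower limit with a constant that does not depend on $W$.

If $\beta=s$, take $a=(\mathbb EW^{\bar\beta}/2)^{1/\bar\beta}$. For large $n$ the third term in (13) is never the minimum. Since $\min\{y,y^{\bar\beta}\}\ge y^{\bar\beta}-1$, the right side is at least one. Thus $\varepsilon_s(n)\ge(a/n)^{s/(2s+d)}$, and Theorem 2(c) applies.

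For general $W$, apply these bounds to the smaller model with profile $\min\{W,k\}$, and let $k\to\infty$. ∎

**Corollary 4.** Given $W>v\ge w_0$, the variable $\log(W/v)$ is exponential with rate $\alpha$. So $B=1/\alpha$, and it remains to solve (4).

By dominated convergence, $\varepsilon=\varepsilon_\beta(n)\to0$. Put $y_0=h^{\beta+d}$. At the solution, $\Gamma(w_0)\le\varepsilon\le h^\beta$. When $\varepsilon<1$, this forces $\theta w_0\le y_0$. Equation (4) reads

$$\varepsilon=\alpha(\theta w_0)^\alpha\int_{\theta w_0}^\infty\min\{yh^{-d},y^{\bar\beta},1\}\,y^{-\alpha-1}\,dy.$$

The integral over $(0,y_0)$ equals $y_0^{\bar\beta-\alpha}/(1-\alpha)$, which is comparable to the integral over $(y_0,2y_0)$. Therefore

$$\varepsilon\asymp(n\varepsilon)^{-\alpha}\int_{y_0}^\infty\min\{y^{\bar\beta},1\}\,y^{-\alpha-1}dy\asymp(n\varepsilon)^{-\alpha}\times\begin{cases}h^{-\alpha(d-\beta\kappa)},&\beta\kappa<d,\\ \log(1/h),&\beta\kappa=d,\\ 1,&\beta\kappa>d.\end{cases}$$

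Substituting $h=\varepsilon^{1/s}$ gives the stated rates. ∎

### 7.5 Regret Upper Bound: Proof of Theorem 5

Write $\pi_\tau=\mathbb E\hat\pi_\tau$ and $G_\tau=\mathbb E\,\Gamma(w_\tau(X))$. Cancel $1/Q$ against the treatment density in $\pi_\tau$. By Assumption 2, $1/Q$ is within a factor $e^L$ of $w_\tau(X)$ on the unit cube around $\tau(X)$. This gives

$$c\,\mathbb E\,\bar\Gamma(w_\tau(X))\le\pi_\tau\le CG_\tau.$$

Lemma 7 applies to $Y-1$ with different constants. Since $\mu-1\le0$, we have $\bar\chi_x(\mu-1)\ge\mu-1$. Hence

$$-C(\varepsilon+\pi_\tau)\le\mathbb E\tilde v_\tau-(V_\tau-1)\le C(\varepsilon+G_\tau).\tag{14}$$

The summands of both $\tilde v_\tau$ and $\hat\pi_\tau$ are bounded by $C/\theta$ and have second moment at most $C\pi_\tau/\theta$. Apply Bernstein's inequality with exponent $\lambda\log(2|\mathscr T|)$, and note that $\log(2|\mathscr T|)/(n\theta)\le2\varepsilon$. By a union bound, outside an event of probability at most $4|\mathscr T|(2|\mathscr T|)^{-\lambda}\le2^{2-\lambda}$, every $\tau$ satisfies

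$$|\tilde v_\tau-\mathbb E\tilde v_\tau|+|\hat\pi_\tau-\pi_\tau|\le C\big(\sqrt{\lambda\varepsilon\pi_\tau}+\lambda\varepsilon\big)\le\pi_\tau/2+C\lambda\varepsilon.$$

In particular, $\pi_\tau\le2\hat\pi_\tau+C\lambda\varepsilon$ and $\hat\pi_\tau\le C(G_\tau+\lambda\varepsilon)$. Combining these bounds with (14), a sufficiently large constant $\Lambda$ gives

$$V_\tau-1-C\lambda\varepsilon\le\tilde v_\tau+\Lambda\hat\pi_\tau\le V_\tau-1+C(\lambda\varepsilon+G_\tau)\qquad\text{for all }\tau\in\mathscr T.$$

Apply the left inequality to $\hat\tau$ and the right inequality to the comparator. Since $\hat\tau$ minimizes the middle expression, the regret bound follows. Integrating the tail in $\lambda$ gives the bound in expectation. ∎

### 7.6 Regret Lower Bound: Proof of Theorem 6

Set $N=n/D$. Use the construction of Appendix 7.2(c) for a known logging policy, and that of Appendix 7.3 for logged propensities. Append an independent uniform group label $k$ to the covariate. Use the sign $\omega_k$ in group $k$, where $\omega_1,\dots,\omega_D$ are independent and uniform.

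Every policy in $\mathscr T_D$ satisfies Assumptions 2–3. The policy that gives dose $0$ when $\omega_k=-1$ and dose $e_1$ when $\omega_k=1$ has value $-\Delta$. It therefore suffices to bound $\mathbb EV_{\hat\tau}$ from below.

With a known logging policy,

$$\mathbb EV_{\hat\tau}=\frac1D\sum_{k=1}^D\mathbb E[\omega_k\hat a_k],\tag{15}$$

where $\hat a_k=\mathbb E_X\,m(\hat\tau(k,X),X)$ is a function of the data with $|\hat a_k|\le\Delta$.

With logged propensities, write $\mathbb EV_{\hat\tau}$ as the expected loss on an independent $(n+1)$-st unit. Apply the coupling of Step 5 to all $n+1$ units. Then (15) holds in the ideal experiment, up to an error $C(n+1)^2/M$, with $\hat a_k=\mathbb E_X\,\bar m(\hat\tau(k,X))$. By (11), again $|\hat a_k|\le\Delta$. Choose $M$ so that the error is at most $\Delta/4$.

By (6) or (12), changing one sign $\omega_k$ changes the data law by a divergence of at most $(n/D)\cdot1/(2N)=1/2$. The total variation distance is then at most $1/2$, so $|\mathbb E[\omega_k\hat a_k]|\le\Delta/2$ for every $k$.

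The expected regret under the prior is therefore at least $\Delta/4$. With a known logging policy, $\Delta=\delta\varepsilon_s(N)$. With logged propensities, $\Delta\ge c\,\varepsilon_\gamma(N)/(1+\min\{B,\log N\})$. ∎
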